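\documentclass[reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\CB}{C_{\mathcal{B}}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hphi}{\widehat{\phi}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assump}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\title[Recovery guarantees via Gaussian rotation]{Recovery Guarantees for Functional Multi-Target Detection via Gaussian Rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}

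\begin{document}

\begin{abstract}
This paper gives a short proof of the recovery theorem of Little, Sanz-Alonso, Sweeney, and Yang for functional multi-target detection. The theorem bounds the error of two bispectrum inversion algorithms under stationary Gaussian noise. Its original proof relies on Wiener chaos expansions, sixth-order moment calculations, and chaining. We need none of these. The bispectrum error at all frequencies is at most the integral of the autocorrelation error, so a moment bound at a fixed lag suffices, and one application of the Maurey--Pisier rotation provides it. The proof is self-contained and covers both algorithms in every dimension, with the same rates and the same ranges of tuning parameters.
\end{abstract}

\maketitle

\section{Introduction}
Multi-target detection (MTD) asks for a signal $f:\R^d\to\R$ given one large measurement
\[
Y(t)=\sum_{i=1}^N f(t-x_i)+\epsilon(t),
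\]
in which the positions $x_i$ are unknown and the noise $\epsilon$ may be too strong for them to be located. Little, Sanz-Alonso, Sweeney, and Yang \cite{LSSY} study this problem for a compactly supported function $f$, well-separated positions, and stationary Gaussian noise. They estimate the bispectrum of $f$ and invert it, either by frequency marching or by a formula of Kotlarski type. Their main result \cite[Theorem 3.7]{LSSY}, given in full as Theorem \ref{thm:main} below, can be summarized as follows.

\begin{thm}[Main result of \cite{LSSY}, informal statement]
Let the Fourier transform of $f$ have modulus comparable to $(1+|\omega|)^{-\beta}$, where $\beta>d/2$, and let $f$ be suitably centered. With high probability, both methods achieve
\[
\|\hf-f\|_2\lesssim \rho_N^{\frac{\beta-d/2}{2\beta+1}},
\]
where $\rho_N$ is an explicit quantity of order $N^{-1/2}$.
\end{thm}

Our purpose is to give an elementary proof of this theorem.

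\subsection{Motivation and Related Problems}
MTD was proposed in \cite{MTD} as a model for cryo-electron microscopy without particle picking. It is a relative of multi-reference alignment (MRA), where each shifted copy of the signal is observed separately. The bispectrum is useful in both problems because it is unaffected by shifts \cite{SG,BBMZS}. Its estimator is cubic in the data, so a finite-sample analysis requires concentration for a cubic function of the noise. For band-limited MRA with white noise, Dou, Fan, and Zhou \cite{DFZ} derive this from Lata\l a's estimates for Gaussian chaoses \cite{Latala}. In functional MTD the noise is correlated, and the bound must hold on a continuum of frequencies.

\subsection{Previous Work on MTD}
Autocorrelation estimators for MTD are developed in \cite{MTD,rotations}, and sample complexity is studied in \cite{note,markov}. The only earlier proof of Theorem \ref{thm:main} that we know is the one in \cite{LSSY}. Most of that proof is spent on the supremum of the autocorrelation error over all lags. The error is split into seven random fields. Each is shown to be a sub-Gaussian chaos, using the spectral representation of the noise, the product formula for Wiener--It\^o integrals, and tail bounds for those integrals. The increments of the fields are then estimated by Isserlis's formula, and the chaining and concentration theorems of Viens and Vizcarra \cite{VV} are applied.

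The remainder of that proof is deterministic. For Kotlarski's formula \cite{Kotlarski} it follows the analysis of functional MRA in \cite{fMRA}, which draws on deconvolution from repeated measurements \cite{LV,KO}.

\subsection{Our Contributions}
We replace the probabilistic part of the original proof by two steps.

\subsubsection{Integrating over Lags}
A Fourier transform is bounded by an $L^1$ norm. By Minkowski's inequality, the moments of the $L^1$ norm of the autocorrelation error are controlled by its moments at individual lags. Hence no supremum over lags, and no increment, has to be estimated.

\subsubsection{Rotating the Noise}
At a fixed lag we leave the cubic expression unexpanded and rotate the noise into an independent copy. The derivative along the rotation is conditionally Gaussian, and its variance is bounded in one line. This device is due to Maurey and Pisier \cite{Pisier}; see Adamczak and Wolff \cite{AW} for the use of such linearizations in moment bounds for polynomials. We claim only its application to the present problem, and we prove the case we need in Lemma \ref{lem:rotation}.

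\medskip
The model, the algorithms, the unbiasedness calculation, and the division of the proof into concentration, stability, and Plancherel's identity are taken from \cite{LSSY}. Our stability arguments are shortened forms of those in \cite{LSSY,fMRA}. No result of these papers is assumed.

\subsection{Outline and Notation}
Section \ref{sec:setup} recalls the model and the algorithms. Section \ref{sec:theory} contains the theorem and its complete proof, and Section \ref{sec:conclusion} concludes. Appendix \ref{app}, which the proof does not use, examines the constant in $\rho_N$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm of a function, and $\|X\|_{(q)}=(\E|X|^q)^{1/q}$ for a random variable. A centered Gaussian variable of variance $v$ satisfies $\|X\|_{(q)}\le\sqrt{qv}$ for $q\ge2$. The Fourier transform is $g^{ft}(\omega)=\int g(t)e^{-i\omega\cdot t}\,dt$.

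\section{Functional Model and Inversion Algorithms}\label{sec:setup}
Put $D=[-\pi,\pi]^d$, $Q=[-R,R]^d$, and $Z=[-2\pi,2\pi]^{2d}$. The real signal $f$ is supported in $D$, and the data are
\[
Y=F+\epsilon,\qquad F(t)=\sum_{i=1}^N f(t-x_i).
\]
The positions $x_i$ are fixed but unknown, while $N$ and the noise covariance $\kk$ are known. As in the calculations of \cite{LSSY}, this formula for $Y$ is also used on the margin of width $2\pi$ around $Q$ that is reached by the lags below.

\subsection{Stage 1: Bispectrum Estimation}
Write $\phi=f^{ft}$. The bispectrum and the third-order autocorrelation of $f$ are
\[
B(\omega_1,\omega_2)=\phi(\omega_1)\phi(-\omega_2)\phi(\omega_2-\omega_1),
\qquad
A(z_1,z_2)=\int_{\R^d}f(t)f(t+z_1)f(t-z_2)\,dt.
\]
The function $A$ vanishes outside $Z$, and the substitution $u=t+z_1$, $v=t-z_2$ shows that $A^{ft}=B$. For $z=(z_1,z_2)\in Z$, the estimators of \cite{LSSY} are
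\begin{align}
\widehat A(z)&=\frac1N\int_Q Y(t)Y(t+z_1)Y(t-z_2)\,dt-\kk(z_1)-\kk(z_2)-\kk(z_1+z_2),\label{eq:Ahat}\\
\hB(\omega_1,\omega_2)&=\int_Z\widehat A(z)\,e^{-i\omega_1\cdot z_1-i\omega_2\cdot z_2}\,dz.\label{eq:Bhat}
\end{align}

\subsection{Stage 2: Bispectrum Inversion}
Algorithms \ref{alg:FM} and \ref{alg:K} are those of \cite{LSSY}. The first is a version of frequency marching \cite{SG}, which reaches each lattice point by moving along the coordinate directions $e_1,\dots,e_d$ in turn. We write it as a recursion in which every coefficient is assigned once. Its output is a Fourier series on $D$, extended by zero. In the second, $\nabla_1$ is the gradient in $\omega_1$.

\begin{algorithm}[ht]
\caption{Inversion by Frequency Marching}\label{alg:FM}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\hB$ from \eqref{eq:Bhat} and a cutoff $K$.
\STATE {\bf Initialize:} $\hphi(0)=1$ and $\hphi(\pm e_r)=|\hB(e_r,e_r)|^{1/2}$ for $r=1,\dots,d$.
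\STATE {\bf March:} Visit the points $m\in\Z^d$ with $|m|_\infty\le K$ and $|m|_1\ge2$ in order of increasing $|m|_1$. Obtain $m'$ by moving the last nonzero coordinate of $m$ one unit toward zero, and put
\[
\hphi(m)=\frac{\hB(m,m')}{\hphi(-m')\,\hphi(m'-m)}.
\]
\STATE {\bf Output:} $\hf(t)=(2\pi)^{-d}\sum_{|m|_\infty\le K}\hphi(m)e^{im\cdot t}$ for $t\in D$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Inversion by Kotlarski's Formula}\label{alg:K}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\hB$ from \eqref{eq:Bhat}, a kernel $\KK$, and a bandwidth $h$.
\STATE {\bf Integrate:} For $\omega$ in the support of $\KK^{ft}(h\,\cdot)$, put
\[
\hphi(\omega)=\exp\biggl(\int_0^1\frac{\nabla_1\hB(\alpha\omega,\alpha\omega)}{\hB(\alpha\omega,\alpha\omega)}\cdot\omega\,d\alpha\biggr).
\]
\STATE {\bf Output:} $\hf(t)=(2\pi)^{-d}\int\hphi(\omega)\KK^{ft}(h\omega)e^{i\omega\cdot t}\,d\omega$.
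\end{algorithmic}
\end{algorithm}

\section{Recovery Guarantees}\label{sec:theory}
The hypotheses are those of \cite[Assumptions 3.1 and 3.6]{LSSY}.

\begin{assump}[Model]\label{as:model}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $f$ is $L_f$-Lipschitz on $\R^d$ and vanishes outside $D$.
\item For some $\beta>d/2$ and $c,C,C_\nabla>0$, and for every $\omega\in\R^d$,
\[
c(1+|\omega|)^{-\beta}\le|\phi(\omega)|\le C(1+|\omega|)^{-\beta},
\qquad |\nabla\phi(\omega)|\le C_\nabla|\phi(\omega)|.
\]
\item $\phi(0)=1$. The centering is $\phi(e_1),\dots,\phi(e_d)>0$ for Algorithm \ref{alg:FM}, and $\nabla\phi(0)=0$ for Algorithm \ref{alg:K}.
\item $|x_i-x_j|>4\pi\sqrt d$ whenever $i\ne j$, and $F$ vanishes outside $[-R+2\pi,R-2\pi]^d$.
\item The density $\gamma=N/|Q|$ does not vary with $N$.
\item $\epsilon$ is Gaussian and stationary with mean zero, and its covariance satisfies $\kk,\nabla\kk\in L^1\cap L^\infty$.
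\end{enumerate}
\end{assump}

\begin{assump}[Kernel]\label{as:kernel}
For an even integer $p>\beta-d/2$, the real function $\KK$ satisfies $\int(1+|t|^p)|\KK(t)|\,dt<\infty$, $\int\KK=1$, and $\int t^\nu\KK(t)\,dt=0$ for all multi-indices $\nu$ of order $1,\dots,p-1$. Its Fourier transform vanishes outside $[-1,1]^d$.
\end{assump}

We work with a jointly measurable version of $\epsilon$, and we exclude the noiseless case $\kk\equiv0$, in which $\hB=B$. Constants hidden in $\lesssim$ depend only on $d,\beta,c,C,C_\nabla,p$, and $\KK$.

\subsection{Main Results}
Fix $\delta\in(0,1)$ and set $\lambda=\log(1/\delta)$. The error level in \cite{LSSY} is
\begin{equation}\label{eq:rho}
\begin{split}
\rho_N=\frac{\CB}{\sqrt N}\Bigl[&\lambda^{3/2}\sqrt{\|\kk\|_\infty^2\|\nabla\kk\|_1+\|\kk\|_\infty\|\nabla\kk\|_\infty\|\kk\|_1}\\
&+\lambda\sqrt{\|\nabla\kk\|_\infty\|f\|_2^2\|\kk\|_1}
+\lambda^{1/2}\sqrt{L_f^2\|f\|_\infty^2\|\kk\|_1}\Bigr],
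\end{split}
\end{equation}
with a constant $\CB$ that does not depend on $N$. We state the concentration and stability estimates first, deduce the theorem, and then prove the two estimates in Sections \ref{sec:conc} and \ref{sec:stab}. Throughout, $E=\hB-B$.

\begin{prop}[Concentration of $\hB$]\label{prop:conc}
Let Assumption \ref{as:model} hold and put $q=2+\lambda$. With probability at least $1-\delta$, both $|E|$ and $|\nabla_1E|$ are bounded on all of $\R^{2d}$ by
\begin{equation}\label{eq:r}
r_N=C_d\sqrt{\frac{q\|\kk\|_1}{\gamma N}}\,\bigl(\|f\|_\infty^2+q\|\kk\|_\infty\bigr),
\end{equation}
where $C_d$ depends only on $d$.
\end{prop}

To compare $r_N$ with $\rho_N$, introduce the correlation length $\ell_\epsilon=\|\kk\|_\infty/\|\nabla\kk\|_\infty$. It is finite, since a nonzero integrable function is not constant. Also $\|f\|_\infty\le\pi L_f$, since $f$ vanishes on the boundary of $D$. The two terms of \eqref{eq:r} are therefore dominated by the third and first terms of \eqref{eq:rho}, respectively:
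\begin{equation}\label{eq:CB}
r_N\le\rho_N\qquad\text{whenever}\qquad
\CB\ge C_d\,\gamma^{-1/2}(q/\lambda)^{3/2}\max\{\pi,\sqrt{\ell_\epsilon}\}.
\end{equation}
This condition does not involve $N$.

\begin{prop}[Stability of Algorithms \ref{alg:FM} and \ref{alg:K}]\label{prop:stab}
Let Assumption \ref{as:model} hold and let $\rho\ge0$.
\begin{enumerate}[leftmargin=*]
\item Suppose that $|E(m,j)|\le\rho$ for all nonzero $m,j\in\Z^d$. If $k\in\Z^d$ and $2^\beta\sqrt d\,c^{-3}(1+|k|)^{2\beta+1}\rho\le\frac12$, then the value $\hphi(k)$ in Algorithm \ref{alg:FM} is well defined and
\[
|\hphi(k)-\phi(k)|\lesssim(1+|k|)^{\beta+1}\rho.
\]
\item Suppose that $|E|\le\rho$ and $|\nabla_1E|\le\rho$ on the diagonal. If $\omega\in\R^d$ and $c^{-2}(1+|\omega|)^{2\beta+1}\rho\le\frac12$, then the value $\hphi(\omega)$ in Algorithm \ref{alg:K} is well defined and
\[
|\hphi(\omega)-\phi(\omega)|\lesssim(1+|\omega|)^{\beta+1}\rho.
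\]
\end{enumerate}
\end{prop}

\begin{thm}[Main result; {\cite[Theorem 3.7]{LSSY}}]\label{thm:main}
Let Assumption \ref{as:model} hold, together with Assumption \ref{as:kernel} in the case of Algorithm \ref{alg:K}. Define $\rho_N$ by \eqref{eq:rho}, with $\CB$ as in \eqref{eq:CB}. On an event of probability at least $1-\delta$:
\begin{enumerate}[leftmargin=*]
\item For every $K>1$ with $2^\beta\sqrt d\,c^{-3}(1+\sqrt dK)^{2\beta+1}\rho_N\le\frac12$, Algorithm \ref{alg:FM} gives
\[
\|\hf-f\|_2\lesssim K^{d/2+\beta+1}\rho_N+K^{-\beta+d/2}.
\]
\item For every $h\in(0,1)$ with $c^{-2}(1+\sqrt d\,h^{-1})^{2\beta+1}\rho_N\le\frac12$, Algorithm \ref{alg:K} gives
\[
\|\hf-f\|_2\lesssim h^{-d/2-\beta-1}\rho_N+h^{\beta-d/2}.
\]
\end{enumerate}
In particular, let $K$, respectively $h^{-1}$, equal $a\rho_N^{-1/(2\beta+1)}$ for a sufficiently small fixed $a>0$. Once $N$ is so large that this number exceeds $1$,
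\[
\|\hf-f\|_2\lesssim\rho_N^{\frac{\beta-d/2}{2\beta+1}}.
\]
All of these statements also hold with $r_N$ in place of $\rho_N$.
\end{thm}

\begin{proof}
Let $\rho$ be $\rho_N$ or $r_N$. On the event of Proposition \ref{prop:conc} we have $|E|,|\nabla_1E|\le\rho$. The conditions on $K$ and $h$ let us apply Proposition \ref{prop:stab} at all frequencies in $[-K,K]^d$ and $[-h^{-1},h^{-1}]^d$, respectively.

\textbf{Algorithm \ref{alg:FM}:} By Parseval's identity on $D$, and since $2\beta>d$,
\[
(2\pi)^d\|\hf-f\|_2^2=\sum_{|k|_\infty\le K}|\hphi(k)-\phi(k)|^2+\sum_{|k|_\infty>K}|\phi(k)|^2
\lesssim K^{d+2\beta+2}\rho^2+K^{d-2\beta}.
\]

\textbf{Algorithm \ref{alg:K}:} Taylor's formula for $e^{-iv\cdot t}$ and Assumption \ref{as:kernel} give $|\KK^{ft}(v)-1|\lesssim\min\{1,|v|^p\}$. By Plancherel's identity and the substitution $v=h\omega$,
\begin{align*}
\|\hf-f\|_2^2
&\lesssim\int_{|\omega|_\infty\le1/h}|\hphi(\omega)-\phi(\omega)|^2\,d\omega+\int_{\R^d}|\phi(\omega)|^2|\KK^{ft}(h\omega)-1|^2\,d\omega\\
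&\lesssim h^{-d-2\beta-2}\rho^2+h^{2\beta-d}\int_{\R^d}|v|^{-2\beta}\min\{1,|v|^{2p}\}\,dv.
\end{align*}
The last integral is finite because $d<2\beta<d+2p$.

Finally, let $M=a\rho^{-1/(2\beta+1)}>1$. Then $(1+\sqrt dM)^{2\beta+1}\rho\le(a+a\sqrt d)^{2\beta+1}$, so $K=M$ and $h=1/M$ are allowed when $a$ is small. With these choices, each term in the two bounds is a constant multiple of $\rho^{(\beta-d/2)/(2\beta+1)}$.
\end{proof}

\begin{rmk}[The constant $\CB$]
The statement in \cite{LSSY} requires only that $\CB$ be independent of $N$. For $\delta\le1/2$ we have $q\le4\lambda$, so our $\CB$ can be chosen in terms of $d$, $\gamma$, and an upper bound for $\ell_\epsilon$ alone. Appendix \ref{app} shows that this remaining dependence on the noise can be removed for Algorithm \ref{alg:FM}, and that the theorem becomes false if it is removed for Algorithm \ref{alg:K}.
\end{rmk}

\begin{example}[Squared exponential noise]
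Let $\kk(t)=\sigma^2e^{-|t|^2/(2\ell^2)}$ with $\ell\le1\le\sigma$, and fix $f$, $\gamma$, and $\delta$. Then $r_N$ has order $\ell^{d/2}\sigma^3/\sqrt N$, whereas $\rho_N$ has order $\ell^{(d-1)/2}\sigma^3/\sqrt N$. For short-range noise, the version of the theorem with $r_N$ is thus the stronger one.
\end{example}

\subsection{Concentration of the Bispectrum Estimator}\label{sec:conc}
The only probabilistic estimate we need is the following. Its proof is the rotation argument of Maurey and Pisier \cite{Pisier}.

\begin{lem}[Moments of a triple product]\label{lem:rotation}
Let $\eta=(\eta_1,\eta_2,\eta_3)$ be a measurable, centered, $\R^3$-valued Gaussian field on $Q$ with $\E[\eta_j(s)\eta_j(t)]=\kk_j(s-t)$ and $\kk_j\in L^1(\R^d)$. Let $X_j=\mu_j+\eta_j$, where $\mu_j$ is bounded, measurable, and deterministic. For $q\ge2$, put $M_j=\|\mu_j\|_\infty+\sqrt{2q\,\kk_j(0)}$. Then $T=\int_QX_1X_2X_3$ satisfies
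\[
\|T-\E T\|_{(q)}\le\frac\pi2\sqrt{q|Q|}\,\sum_{j=1}^3\|\kk_j\|_1^{1/2}\prod_{i\ne j}M_i.
\]
\end{lem}

\begin{proof}
Let $\eta'$ be an independent copy of $\eta$, and let $T_\theta$ be $T$ with $\eta$ replaced by $\eta^\theta=\eta\sin\theta+\eta'\cos\theta$. Then $T_\theta$ is a trigonometric polynomial in $\theta$, $T_{\pi/2}=T$, and $T_0$ is an independent copy of $T$. For each $\theta$, the Gaussian pairs $(\eta^\theta,\partial_\theta\eta^\theta)$ and $(\eta,\eta')$ have the same covariance, hence the same law. Writing $G_j=\prod_{i\ne j}X_i$, we obtain from the inequalities of Jensen and Minkowski that
\[
\|T-\E T\|_{(q)}\le\|T_{\pi/2}-T_0\|_{(q)}\le\int_0^{\pi/2}\|\partial_\theta T_\theta\|_{(q)}\,d\theta
=\frac\pi2\Bigl\|\sum_{j=1}^3\int_QG_j\eta_j'\Bigr\|_{(q)}.
\]
Given $\eta$, the variable $\int_QG_j\eta_j'$ is centered Gaussian. Since $2|G_j(s)G_j(t)|\le G_j(s)^2+G_j(t)^2$, its variance satisfies
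\[
\int_Q\int_QG_j(s)G_j(t)\,\kk_j(s-t)\,ds\,dt\le\|\kk_j\|_1\int_QG_j^2.
\]
The Gaussian moment bound, followed by Minkowski's inequality, now gives
\[
\Bigl\|\int_QG_j\eta_j'\Bigr\|_{(q)}^2
\le q\|\kk_j\|_1\Bigl\|\int_QG_j^2\Bigr\|_{(q/2)}
\le q\|\kk_j\|_1\int_Q\|G_j(t)\|_{(q)}^2\,dt.
\]
By Cauchy--Schwarz, $\|G_j(t)\|_{(q)}\le\prod_{i\ne j}\|X_i(t)\|_{(2q)}\le\prod_{i\ne j}M_i$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:conc}]
Let $W=\widehat A-A$ and fix $z\in Z$. We first check that $\E W(z)=0$. Odd moments of $\epsilon$ vanish, so the integrand in \eqref{eq:Ahat} has mean
\[
F(t)F(t+z_1)F(t-z_2)+F(t)\kk(z_1+z_2)+F(t+z_1)\kk(z_2)+F(t-z_2)\kk(z_1).
\]
Assumption \ref{as:model}(iv) gives $|x_i-x_j|_\infty>4\pi$ for $i\ne j$. Thus the first product is nonzero only when its three arguments lie in the same cube $x_i+D$, and its integral over $Q$ is $NA(z)$. Each translate of $F$ in the other terms is supported in $Q$ and has integral $N\phi(0)=N$. Hence $\E W(z)=0$.

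Apply Lemma \ref{lem:rotation} to the fields $Y(t)$, $Y(t+z_1)$, and $Y(t-z_2)$. Their means are bounded by $\|F\|_\infty=\|f\|_\infty$, each has covariance $\kk$, and $|Q|=N/\gamma$. Therefore
\begin{equation}\label{eq:lag}
\|W(z)\|_{(q)}\le w:=\frac{3\pi}{2}\sqrt{\frac{q\|\kk\|_1}{\gamma N}}\Bigl(\|f\|_\infty+\sqrt{2q\|\kk\|_\infty}\Bigr)^2.
\end{equation}

By Minkowski's inequality, $\|\int_Z|W|\,\|_{(q)}\le|Z|w$. By Markov's inequality, $\int_Z|W|\le e|Z|w$ outside an event of probability at most $e^{-q}\le\delta$. Since $E$ is the Fourier transform of $W\mathbf 1_Z$, at every frequency we have
\begin{equation}\label{eq:L1}
|E|\le\int_Z|W(z)|\,dz,\qquad|\nabla_1E|\le\int_Z|z_1||W(z)|\,dz\le2\pi\sqrt d\int_Z|W(z)|\,dz.
\end{equation}
This proves the proposition, with $C_d=12e\pi^2\sqrt d\,(4\pi)^{2d}$.
\end{proof}

\subsection{Stability of Bispectrum Inversion}\label{sec:stab}

\begin{proof}[Proof of Proposition \ref{prop:stab}]
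In both cases we show that $|\hphi/\phi-1|\lesssim(1+|\cdot|)^{2\beta+1}\rho$ at the given frequency. Multiplying by $|\phi|\le C(1+|\cdot|)^{-\beta}$ then gives the claim.

\textbf{Algorithm \ref{alg:FM}:} We may assume $k\ne0$. Put $\tau=2^\beta c^{-3}(1+|k|)^{2\beta}\rho$. Since $|k|_1\le\sqrt d\,|k|$, the hypothesis gives $\tau\le|k|_1\tau\le\frac12$. Call a nonzero complex number \emph{good} if it or its reciprocal is within $\tau$ of $1$. Reciprocals of good numbers are good, and every good number is within $2\tau$ of $1$.

For nonzero lattice points with $|m|,|j|\le|k|$ and $|m-j|\le1$, we have $|B(m,j)|\ge2^{-\beta}c^3(1+|k|)^{-2\beta}$. At such points $b=\hB/B$ is within $\tau$ of $1$, and hence so is $|b|^{1/2}$. The formulas of the algorithm are exact for the pair $(B,\phi)$, so the ratio $u=\hphi/\phi$ obeys
\[
u(\pm e_r)=|b(e_r,e_r)|^{1/2},\qquad u(m)=\frac{b(m,m')}{u(-m')\,u(m'-m)}.
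\]
Here $|m'|\le|m|$, $|m'|_1=|m|_1-1$, and $|m'-m|_1=1$. By induction on $|m|_1$, for $0<|m|\le|k|$ the value $u(m)$ is well defined and is a product of $2|m|_1-1$ good numbers. Consequently,
\[
|u(k)-1|\le(1+2\tau)^{2|k|_1}-1\le e^{4|k|_1\tau}-1\le4e^2|k|_1\tau\lesssim(1+|k|)^{2\beta+1}\rho.
\]

\textbf{Algorithm \ref{alg:K}:} Put $g=\nabla\phi/\phi$. The function $y(\alpha)=\phi(\alpha\omega)$ solves $y'=(g(\alpha\omega)\cdot\omega)y$ with $y(0)=1$, so $\phi(\omega)=\exp\int_0^1g(\alpha\omega)\cdot\omega\,d\alpha$. Because $\phi(0)=1$ and $\nabla\phi(0)=0$, on the diagonal we have $B=|\phi|^2$ and $\nabla_1B=gB$. At the points $(\alpha\omega,\alpha\omega)$ with $0\le\alpha\le1$, it follows that
\[
|\hB|\ge c^2(1+|\omega|)^{-2\beta}-\rho\ge\frac{c^2}{2}(1+|\omega|)^{-2\beta},
\qquad
\frac{\nabla_1\hB}{\hB}-g=\frac{\nabla_1E-gE}{\hB}.
\]
Taking the product with $\omega$ and integrating in $\alpha$, we find $\hphi(\omega)/\phi(\omega)=e^\Delta$, where
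\[
|\Delta|\le2(1+C_\nabla)c^{-2}(1+|\omega|)^{2\beta+1}\rho\le1+C_\nabla.
\]
Thus $|e^\Delta-1|\le e^{1+C_\nabla}|\Delta|\lesssim(1+|\omega|)^{2\beta+1}\rho$.
\end{proof}

The proof of Theorem \ref{thm:main} is now complete.

\section{Conclusion}\label{sec:conclusion}
The recovery theorem of \cite{LSSY} follows from one moment bound at a fixed lag and two short perturbation estimates. The Lipschitz constant of the signal and the gradient of the covariance entered only in the comparison \eqref{eq:CB}, and the bound with $r_N$ involves neither. We have not addressed whether the exponent $(\beta-d/2)/(2\beta+1)$ is optimal.

\appendix
\section{Dependence of the Constant on the Noise}\label{app}
The scaling discussion in \cite[Example 3.3]{LSSY} treats $\CB$ as independent of the noise, which is more than the theorem states. By \eqref{eq:CB}, this is justified when the correlation length stays bounded. The next result settles the remaining case. Hidden constants may now also depend on $\gamma$.

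\begin{prop}\label{prop:constant}
Let $\delta\le1/2$.
\begin{enumerate}[leftmargin=*]
\item For Algorithm \ref{alg:FM}, Theorem \ref{thm:main} holds with $\CB$ depending only on $d$ and $\gamma$.
\item For Algorithm \ref{alg:K}, already when $d=1$ and $\delta$ is a small fixed number, the theorem fails if $\CB$ and the hidden constants are all required to be independent of $\kk$.
\end{enumerate}
\end{prop}

\begin{proof}
Write $\sigma^2=\kk(0)=\|\kk\|_\infty$. For $|v|_\infty\le2\pi$, the field $Y_v(t)=Y(t+v)-Y(t)$ has mean bounded by $2\|f\|_\infty$ and covariance $\kk_v=2\kk-\kk(\cdot+v)-\kk(\cdot-v)$. Thus
\begin{equation}\label{eq:increments}
\kk_v(0)\lesssim\min\{\sigma^2,\|\nabla\kk\|_\infty\},\qquad
\|\kk_v\|_1\lesssim\min\{\|\kk\|_1,\|\nabla\kk\|_1\}.
\end{equation}

\textbf{Algorithm \ref{alg:FM}:} Proposition \ref{prop:stab}(1) involves $E(m,j)$ only for nonzero $m,j\in\Z^d$. At these frequencies, the Fourier transform over $Z$ annihilates functions of $z_1$ alone and functions of $z_2$ alone. We may therefore replace $W(z)$ by $W^*(z)=(T-\E T)/N$, where $T=\int_QY\,Y_{z_1}Y_{-z_2}$. Lemma \ref{lem:rotation} and \eqref{eq:increments} give
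\begin{align*}
\sqrt{N/q}\,\|W^*(z)\|_{(q)}
&\lesssim\|\kk\|_1^{1/2}\bigl(\|f\|_\infty^2+q\min\{\sigma^2,\|\nabla\kk\|_\infty\}\bigr)
+\min\{\|\kk\|_1,\|\nabla\kk\|_1\}^{1/2}\bigl(\|f\|_\infty^2+q\sigma^2\bigr)\\
&\lesssim L_f\|f\|_\infty\|\kk\|_1^{1/2}+q\sigma\bigl(\|\nabla\kk\|_\infty\|\kk\|_1\bigr)^{1/2}+q\sigma^2\|\nabla\kk\|_1^{1/2}.
\end{align*}
Take $q=2+\lambda\le4\lambda$ and use this bound in place of \eqref{eq:lag}. With probability at least $1-\delta$ we get $|E(m,j)|\le\rho_N$ for all nonzero $m,j$, with $\CB=\CB(d,\gamma)$. The rest of the proof is unchanged.

\textbf{Algorithm \ref{alg:K}:} The obstruction is the value $\xi=W(0)$, which bounds on increments do not control. Take $d=1$ and $f(t)=\frac32(1-|t|)_+^2$. Then $\phi(\omega)=6(\omega-\sin\omega)/\omega^3>0$, and the conditions on $f$ hold with $\beta=2$. Choose admissible positions of fixed density, and let
\[
\sigma=N^{1/8},\qquad\kk(t)=\sigma^2e^{-t^2/(2\sigma^4)}.
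\]
Then $\|\kk\|_1\asymp\sigma^4$, $\|\nabla\kk\|_1\asymp\sigma^2$, and $\|\nabla\kk\|_\infty\asymp1$. For fixed $\CB$ and $\delta$, it follows that $\rho_N\to0$ as $N\to\infty$.

The variable $N(W(z)-\xi)$ equals $\int_QY(t)Y_{z_1}(t)Y(t-z_2)\,dt+\int_QY(t)^2Y_{-z_2}(t)\,dt$ minus its mean. Lemma \ref{lem:rotation} and \eqref{eq:increments} therefore give
\begin{equation}\label{eq:flat}
\|W(z)-\xi\|_{(2)}\lesssim\sigma^3/\sqrt N=\sigma^{-1},\qquad\|\xi\|_{(4)}\lesssim\sigma^4/\sqrt N=1.
\end{equation}
For a lower bound, put $S=\int_Q\epsilon$, so that $\E S^2\asymp N\sigma^4$. Since $\E[Y(t)^3\epsilon(s)]=3(F(t)^2+\sigma^2)\kk(t-s)$ and $\kk\ge0$, we have $\E[\xi S]\ge3\sigma^2\E S^2/N$. Cauchy--Schwarz yields $\|\xi\|_{(2)}\gtrsim1$. As $\xi$ is centered, H\"older's inequality gives
\[
2\,\E\xi_+=\E|\xi|\ge\|\xi\|_{(2)}^3/\|\xi\|_{(4)}^2\gtrsim1.
\]
By the Paley--Zygmund and Markov inequalities, there is $\kappa>0$ such that $\P(\kappa\le\xi\le1/\kappa)\ge2\kappa$ for all large $N$.

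Fix $\delta<\kappa$ and suppose the theorem held with constants independent of $\kk$. By \eqref{eq:flat} and Markov's inequality, for each large $N$ there is an outcome at which the conclusion of the theorem holds, $\kappa\le\xi\le1/\kappa$, and $\int_Z|W-\xi|\le\sigma^{-1/2}$. Along a subsequence of these outcomes, $\xi\to\xi_0>0$. Put $\psi(\omega)=2\sin(2\pi\omega)/\omega$ and $P=\phi^2+\xi_0\psi^2>0$. Applying \eqref{eq:L1} to $W-\xi_0$ shows that, uniformly in $\omega$,
\[
\hB(\omega,\omega)\to P(\omega),\qquad\nabla_1\hB(\omega,\omega)\to P'(\omega)/2.
\]
The bandwidth prescribed in the theorem tends to zero, so $\hphi(\omega)\KK^{ft}(h\omega)\to(P(\omega)/P(0))^{1/2}$ locally uniformly. This continuous limit differs from $\phi$ at $\omega=1$, because $\psi(1)=0$ and $P(0)>1$. By Plancherel's identity, $\|\hf-f\|_2$ stays bounded away from zero. This contradicts the assumed bound, since $\rho_N\to0$.
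\end{proof}

\end{document}
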